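# Box-TDI Set Covering and Set Packing Polyhedra Have Half-Integer Optimal Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a 0,1 matrix whose covering polyhedron $\{x\ge \mathbf 0\colon Ax\ge \mathbf 1\}$, or whose packing polyhedron $\{x\ge \mathbf 0\colon Ax\le \mathbf 1\}$, is box-totally dual integral (box-TDI). We prove that every integer objective with a finite optimum over this polyhedron has a half-integer optimal dual solution. As for graphs, the only source of fractions is an odd cycle of rows: adding the half-sums of these cycles gives a box-TDI system. This also determines the Chvátal closure of the polyhedron.

When $A$ is given explicitly, such a dual solution can be found in polynomial time. In contrast, finding a best integer dual solution of the covering problem is NP-hard, even when $A$ is totally equimodular.

**Keywords:** Box-TDI polyhedron · Set covering · Set packing · Half-integrality · Hilbert basis

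## 1 Introduction

Many min-max theorems state that a linear program and its dual both have integer optima. A rational system $Ax\le b$ is *totally dual integral (TDI)* when the dual of $\max\{w^\top x\colon Ax\le b\}$ has an integer optimal solution for every integer $w$ with a finite optimum. It is *box-TDI* when it remains TDI after any rational lower and upper bounds are imposed on the variables [12]. A polyhedron is *box-TDI* when one of its descriptions is.

Chervet, Grappe, and Robert [6] showed that the box-TDIness of a polyhedron can be read from the affine hulls of its faces. As they point out, their criterion does not produce a box-TDI system. Yet it is the system that carries the min-max theorem.

We determine such a system for set covering and set packing. For a 0,1 matrix $A$ with no zero row, the *covering polyhedron* and the *packing polyhedron* of $A$ are
$$\{x\colon Ax\ge\mathbf 1,\ x\ge \mathbf 0\}\qquad\text{and}\qquad\{x\colon Ax\le\mathbf 1,\ x\ge \mathbf 0\}.$$

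Our starting point is the work of Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo [5], whose two hardness results rest on polyhedra of this form. They prove that the edge relaxation of the stable set polytope is box-TDI for every graph, although its natural system is TDI only for bipartite graphs. They also find the connected graphs whose fractional edge cover polyhedron is box-TDI. Their list exceeds the one of Ding, Feng, and Zang [11] for the natural system by exactly the odd cycles. In both examples, odd cycles are all that separates the polyhedron from its natural system.

Several other special cases are understood. For graphs, the half-integrality of fractional matchings is classical [2]. For the cut-edge incidence matrix $A$ of a graph, Chen, Ding, and Zang [4] proved that $\frac12Ax\ge\mathbf 1$, $x\ge\mathbf 0$ is box-TDI exactly when the graph is series-parallel. Related systems appear in [10]. For binary clutters, the box-integrality theorem of Gerards and Laurent [13] and the box-TDIness theorem of Chen, Ding, and Zang [3] describe the same class, as explained in [6].

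The closest general result is due to Chervet, Grappe, and Vallée [7]. They found the Hilbert bases of the simplicial cones generated by totally equimodular matrices, which gives half-integer optimal duals for totally equimodular 0,1 matrices. Total equimodularity constrains every set of rows, and is much stronger than the box-TDIness of one polyhedron. For instance, among the nonbipartite graphs in the edge cover list of [5], it holds only for odd cycles. Without any box assumption, it is a conjecture of Seymour that integer covering polyhedra have optimal duals whose denominators are powers of two; see [1].

**Contributions.** Call *odd ring* of $A$ a family of rows with supports $S_1\cup S_2,\ S_2\cup S_3,\dots,S_k\cup S_1$, where $k\ge3$ is odd and the sets $S_i$ are nonempty and pairwise disjoint. We prove that if the covering or packing polyhedron of $A$ is box-TDI, then adding the half-sums of the odd rings to its natural system gives a box-TDI system (Theorem 10). Nothing else is assumed about $A$.

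Hence the polyhedron is box-TDI if and only if its natural system becomes box-TDI once the constraints given by $A$ are divided by two. Every box-TDI covering polyhedron thus yields a min-max theorem between 2-covers and 2-packings. We also obtain the Chvátal closure of all box-TDI covering and packing polyhedra.

For an explicitly given matrix, our proof finds a half-integer optimal dual solution in polynomial time. We complement this by showing that the integer dual of the covering problem is NP-hard for totally equimodular matrices. This is a dual counterpart of the hardness of integer programming proved in [5].

**Outline.** Section 2 collects the tools on regular spaces and polyhedra. Section 3 decomposes the integer points of a class of box-TDI cones. Section 4 applies this to covering and packing, and treats the algorithmic questions.

## 2 Preliminaries

All spaces and polyhedra are rational. We work in $\mathbb R^V$ and set $n=|V|$. A number is *half-odd* if it belongs to $\frac12+\mathbb Z$.

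### 2.1 Regular spaces

A linear space $L\subseteq\mathbb R^V$ is *regular* if it is the row space of a totally unimodular matrix. Its orthogonal complement is then regular too. We use the following standard facts [20, 21].

- **(R1)** A nonzero vector of $L$ with inclusionwise minimal support is a multiple of a $0,\pm1$ vector. These $0,\pm1$ vectors are the *elementary vectors* of $L$.
- **(R2)** Every integer vector $v\in L$ is a sum of elementary vectors $g$ that *conform* to $v$, meaning that $g_ev_e>0$ whenever $g_e\ne0$.
- **(R3)** If the projection on $B\subseteq V$ is a bijection from $L$ to $\mathbb R^B$, then it maps $L\cap\mathbb Z^V$ onto $\mathbb Z^B$.

Let $L[K]$ be the space of vectors of $L$ supported in $K$. The *components* of $L$ are the classes of the finest partition $K_1,\dots,K_p$ of the support of $L$ such that $L=L[K_1]\oplus\dots\oplus L[K_p]$. Each vector with minimal support lies in one component. The space is *connected* if $p=1$. A component $K$ is *trivial* if $\dim L[K]=1$. A linear form is *nonzero on $K$* if its restriction to $L[K]$ is nonzero.

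**Observation 1.** *A regular space with a nontrivial component has elementary vectors $f,f'$ such that $f+f'$ is elementary. They can be found in polynomial time from a basis of the space.*

*Proof.* Let $K$ be a nontrivial component, and choose $B$ such that $L[K]$ projects bijectively on $\mathbb R^B$. The preimages of the unit vectors are elementary and span $L[K]$. Since $K$ is a nontrivial component, two of them, $f$ and $f'$, are both nonzero at some $e$. Change a sign so that $f_e=-f'_e$. A vector of $L$ supported in the support of $f+f'$ is a combination of $f$ and $f'$ that vanishes at $e$, hence a multiple of $f+f'$. As $f+f'$ has entries $\pm1$ on $B$, it is elementary. □

The next lemma is a linear version of Lehman's theorem on the circuits through an element of a connected matroid [16].

**Lemma 2.** *Let $K$ be a component of a regular space $L$, and let $\alpha$ be a linear form that is nonzero on $K$. The elementary vectors $f\in L[K]$ with $\alpha(f)\neq0$ span $L[K]$.*

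*Proof.* Let $\mathcal E$ be the set of these vectors and $U$ the union of their supports. Let $g$ be an elementary vector with $\alpha(g)=0$ whose support $S$ meets $U$. Among the vectors $f\in\mathcal E$ whose support meets $S$, choose one with $\operatorname{supp}(f)\setminus S$ minimal. Up to changing the sign of $g$, the vector $f+g$ vanishes at some $e\in S\cap\operatorname{supp}(f)$.

By (R2), some $f'\in\mathcal E$ conforms to $f+g$. Its support meets $S$, since otherwise it would be a proper subset of that of $f$. By the choice of $f$, we have $f'=f$ outside $S$. Thus $f'-f$ is a multiple of $g$, and coordinate $e$ shows that $g=f'-f$.

Hence every elementary vector whose support meets $U$ is in the span of $\mathcal E$, and so is supported in $U$. This gives $L[K]=L[U]\oplus L[K\setminus U]$. Therefore $U=K$, and the lemma follows. □

A *unit form* on $L$ is a linear form with values in $\{0,\pm1\}$ on the elementary vectors. The following lemma describes the components of its kernel. In matroid terms, it reflects the behavior of 2-sums and of series and parallel connections [19].

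**Lemma 3.** *Let $\ell$ be a unit form on a regular space $L$, and let $L'$ be its kernel.*

*(a) A component of $L$ on which $\ell$ is zero is a component of $L'$.*

*(b) If $\ell$ is nonzero on at least two components of $L$, then all the components on which it is nonzero lie in a single component of $L'$.*

*(c) If $\ell$ is nonzero on exactly one component $K$ of $L$, then every unit form on $L$ is nonzero on at most two of the components of $L'$ contained in $K$.*

*Proof.* Statement (a) is immediate.

For (b), let $K$ and $K'$ be two components on which $\ell$ is nonzero. If $f\in L[K]$ and $f'\in L[K']$ are elementary with $\ell(f)=\ell(f')=1$, then $f-f'$ has minimal support in $L'$. By Lemma 2, the supports of such vectors $f$ cover $K$, and those of such vectors $f'$ cover $K'$. Hence $K\cup K'$ lies in one component of $L'$.

For (c), let $\mathcal E$ be the set of elementary vectors $f$ with $\ell(f)=1$. Let $J\subseteq K$ be a component of $L'$. For $f,f'\in\mathcal E$, let $f*f'$ be the vector equal to $f'$ on $J$ and to $f$ elsewhere. The restriction of $f'-f$ to $J$ belongs to $L'$, so $f*f'\in L$ and $\ell(f*f')=1$.

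We claim that $f*f'\in\mathcal E$. By (R2), some $f''\in\mathcal E$ conforms to $f*f'$. Then $f'*f''$ is supported in the support of $f'$, so it equals $f'$. Likewise, $f''*f=f$. Together these give $f''=f*f'$.

Suppose that a unit form $m$ is nonzero on three components $J_1,J_2,J_3\subseteq K$ of $L'$. By Lemma 2, the differences of vectors of $\mathcal E$ span $L'[K]$. By (R2), $m$ is integer on integer vectors. So, for each $i$, there are $f_i,f'_i\in\mathcal E$ such that $m$ is at least $1$ on the restriction of $f'_i-f_i$ to $J_i$.

Take any $f\in\mathcal E$ and replace it on each $J_i$ by $f_i$. Then do the same with the vectors $f'_i$. By the claim, both results are elementary. Their values under $m$ differ by at least $3$, a contradiction. □

### 2.2 Polyhedra and cones

A full row rank matrix is *equimodular* if its nonzero maximal minors agree in absolute value, or equivalently if its row space is regular [6]. A matrix is *totally equimodular* if every linearly independent set of its rows is equimodular.

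A full row rank matrix $M$ is *face-defining* for a polyhedron if the affine hull of some face is $\{x\colon Mx=d\}$ for some $d$. A polyhedron is *box-integer* if its intersection with every box whose bounds are integer or infinite is an integer polyhedron.

**Theorem 4 (Cook [9]).** *Every TDI system describing a box-TDI polyhedron is box-TDI.*

**Theorem 5 (Chervet et al. [6]).** *For a polyhedron $P$, the following are equivalent: $P$ is box-TDI; every face-defining matrix of $P$ is equimodular; the linear space parallel to each face of $P$ is regular. Moreover, a box-TDI cone with apex at the origin is box-integer.*

The *normal cone* of a face $F$ of $P$ consists of the objective vectors for which all points of $F$ are optimal. It is generated by the constraints that are tight on $F$, and it is pointed if $P$ is full-dimensional. Its span is the orthogonal complement of the space parallel to $F$, and its faces are the normal cones of the faces containing $F$. By Theorem 5, the normal cones of a box-TDI polyhedron are therefore box-TDI, and hence box-integer.

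A system is TDI if and only if every integer vector of every normal cone is a nonnegative integer combination of the corresponding tight constraints [20, Theorem 22.5].

We will use the half-integrality of fractional $b$-matchings in the following form.

**Theorem 6 (Balinski [2]).** *Let $b$ be an integer vector in the cone generated by the characteristic vectors of the edges of a graph. Then $b$ is a sum of characteristic vectors of edges and of vertex sets of odd cycles.*

The cycles can be taken chordless. Indeed, the vertex set of an odd cycle with a chord splits into a shorter odd cycle and a matching. Such a decomposition is read from any basic solution of the fractional $b$-matching problem.

## 3 Box-TDI cones and odd rings

In this section, we decompose the integer points of the cones that arise as normal cones in Section 4.

### 3.1 Facets

Let $N$ be a pointed cone and $L_N$ its span. The *facet form* of a facet $G$ of $N$ is the linear form on $L_N$ that vanishes on $G$, is nonnegative on $N$, and maps $L_N\cap\mathbb Z^V$ onto $\mathbb Z$. Every facet form is at least $1$ at an integer point of the relative interior of $N$.

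**Lemma 7.** *The facet forms of a pointed box-TDI cone $N$ are unit forms on $L_N$. In particular, $w+g\in N$ for every integer $w$ in the relative interior of $N$ and every elementary vector $g$ of $L_N$.*

*Proof.* Let $\ell$ be the form of a facet $G$, and let $g$ be elementary with $\ell(g)\ne0$. The only vectors of $L_N$ vanishing outside the support of $g$ are its multiples, and $g\notin L_G$. Hence $L_G$ projects bijectively on $\mathbb R^B$ for some $B$ disjoint from the support of $g$. On $L_N$, this projection has kernel $\mathbb Rg$.

Let $v\in L_N$ be integer with $\ell(v)=1$. Since $L_G$ is regular, (R3) gives an integer $v'\in L_G$ that agrees with $v$ on $B$. Then $v-v'$ is an integer multiple of $g$, so $\ell(g)$ divides $1$. □

### 3.2 Subtracting along a ring

An *odd ring* is a sequence $s_1,\dots,s_k$ of nonzero 0,1 vectors with pairwise disjoint supports, where $k\ge3$ is odd. Indices are taken modulo $k$. The vectors $s_j$ are its *parts*, the vectors $c_j=s_j+s_{j+1}$ are its *links*, and
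$$h=\sum_{j}s_j=\frac12\sum_jc_j$$
is its *center*. It is a ring *of a matrix* if its links are rows of that matrix. It is a *facial ring* of a cone if its links generate a face of that cone.

Let $e^1,\dots,e^k$ be the unit vectors of $\mathbb R^k$. For $d\in\mathbb R^k$, define
$$\delta_j(d)=d_j+d_{j+1}\qquad\text{and}\qquad\lambda(d)=\sum_jd_j=\frac12\sum_j\delta_j(d).$$
As $k$ is odd, the map $d\mapsto\delta(d)$ is a bijection. Let $m^j$ be the vector with $\delta(m^j)=2e^j$. It equals $1$ at $j$ and $j+1$, and alternates between $-1$ and $1$ along the rest of the cycle.

The next lemma handles a center that fails to be subtractable by at most one unit on each facet.

**Lemma 8.** *Let $N$ be a pointed box-TDI cone and $w$ an integer point of its relative interior. Consider an odd ring whose links belong to $N$ and whose parts are elementary vectors of $L_N$ lying in distinct components. Suppose that its center $h$ satisfies $\ell(h)\le\ell(w)+1$ for every facet form $\ell$. Then $N$ contains $w-h$, or $w-c_j$ for some $j$.*

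*Proof.* Let
$$X=\Big\{y\in\mathbb R^k\colon w-\sum_iy_is_i\in N\Big\}.$$
By the hypothesis on the parts, they span the space of vectors of $L_N$ supported in the support of $h$. Hence $y\mapsto w-\sum_i y_is_i$ identifies $X$ with the set of points of $N$ that agree with $w$ outside this support. The identification preserves integer points and the regularity of the spaces parallel to faces. By Theorem 5, $X$ is an integer box-TDI polyhedron. It contains $\mathbf 0$ in its interior.

Each facet form $\ell$ gives an inequality $d^\top y\le a$, with $d_i=\ell(s_i)$ and $a=\ell(w)$. These *defining inequalities* describe $X$. By Lemma 7 and the hypothesis on $h$,
$$d\in\{0,\pm1\}^k,\qquad a\in\mathbb Z,\qquad a\ge1,\qquad\lambda(d)\le a+1.\tag{1}$$
In particular, $X$ contains every $e^i$, and it contains $\frac12\mathbf 1$. Moreover, $\delta(d)\ge\mathbf 0$ for every valid inequality $d^\top y\le a$ of $X$, because the links belong to $N$.

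We also use the coordinates $z$ defined by $y=\sum_jz_j(e^j+e^{j+1})$. Then $d^\top y=\delta(d)^\top z$. The vector $y$ is integer if and only if the $z_j$ are all integer or all half-odd.

Suppose that $w-c_j\notin N$ for every $j$. For each $j$, some defining inequality has $\delta_j(d)>a$. By (1), it has $\delta_j(d)=2$, $a=1$, and $\lambda(d)\le2$. It therefore reads
$$2z_j\le1\tag{2}$$
or
$$2z_j+z_p+z_{p'}\le1\quad\text{for some }p,p'\ne j.\tag{3}$$

*Step 1: no defining inequality has the form (3).*

Suppose that $d^\top y\le1$ has the form (3) for an index $j$. Let $v$ be an integer point of the smallest face of $X$ containing $\frac12\mathbf 1$, and let $z$ be its coordinate vector. Every valid inequality $d'^\top y\le1$ with $\lambda(d')=2$ is tight at $\frac12\mathbf 1$, and hence at $v$.

Set $\zeta=4z-\mathbf 1$. Its entries are odd and congruent to one another modulo $4$, so no two of them are opposite. An inequality of the form (3) for an index $i$ gives $2\zeta_i+\zeta_p+\zeta_{p'}=0$. It follows that $|\zeta_i|<\max_t|\zeta_t|$.

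Let $q$ maximize $|\zeta_q|$. Then $|\zeta_q|>|\zeta_j|\ge1$, and $q$ has no inequality of the form (3). Thus $2z_q\le1$ is valid for $X$, so $\zeta_q\le1$, and $\zeta_q$ is negative. Consequently,
$$z_q<z_j\qquad\text{and}\qquad z_q\le z_t\ \text{ for all }t.\tag{4}$$

Since $q\ne j$, we can write $\{j,j+1\}=\{i,i'\}$ with $m^q_i=1$ and $m^q_{i'}=-1$. Recall that $d_i=d_{i'}=1$. Both $d^\top y\le1$ and $(m^q)^\top y\le1$ are tight at $e^i$. So $\frac12(d+m^q)$ belongs to the normal cone of $X$ at $e^i$, which is box-integer. It is therefore a convex combination of integer vectors $d'$ of this cone with $d'_i=1$ and $d'_{i'}=0$.

For each such $d'$, the inequality $d'^\top y\le1$ is valid for $X$, and $\delta_j(d')=1$. Evaluating at $\frac12\mathbf 1$ gives $\lambda(d')\le2$. There are two possibilities.

- If $\lambda(d')=2$, then $d'^\top v=1$.
- If $\lambda(d')=1$, then $\delta(d')=e^j+e^t$ for some $t$. By (4), $d'^\top v=z_j+z_t>2z_q$.

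The average of $\lambda(d')$ is $\frac32$, so each possibility has total weight $\frac12$. The average of $d'^\top v$ thus exceeds $\frac12+z_q$. But it equals $\frac12(d+m^q)^\top v=\frac12+z_q$, a contradiction.

*Step 2: $\mathbf 1\in X$, that is, $w-h\in N$.*

By Step 1, inequality (2) is valid for every $j$. In the coordinates $u=\frac12\mathbf 1-z$, this means $u\ge\mathbf 0$, and the defining inequalities read $\delta(d)^\top u\ge\lambda(d)-a$. By (1),
$$X=\{u\ge\mathbf 0\colon\delta(d)^\top u\ge1\text{ for all }d\in\mathcal D\},$$
where $\mathcal D$ is a set of $0,\pm1$ vectors with $\lambda(d)\ge2$. Choose $\mathcal D$ inclusionwise minimal. The point $y=\mathbf 1$ is $u=\mathbf 0$, so it suffices to show that $\mathcal D$ is empty.

Let $d\in\mathcal D$. It defines a facet of $X$, which is the convex hull of its integer points. If the coordinates $u_j$ of a point of $X$ are half-odd, then $\delta(d)^\top u\ge\lambda(d)\ge2$. So $u$ is integer at all integer points of the facet. If $\delta_j(d)=2$, then $u_j$ vanishes on the whole facet, which is impossible. Hence $\delta(d)$ is the characteristic vector of a set $I_d$. By the minimality of $\mathcal D$, none of these sets contains another.

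Fix $d\in\mathcal D$ and $j\in I_d$. The set $X$ contains every $u\ge\mathbf 0$ such that $\delta(d)^\top u=1$, $u_j=0$, and $u_t\ge1$ for all $t\notin I_d$. These points form a set of dimension $k-2$. Thus the matrix with rows $d$ and $m^j$ is face-defining for $X$.

Since $\delta(d)$ is a nonzero 0,1 vector, $d$ has a zero entry. Moreover, each maximal run of consecutive nonzero entries of $d$ is of the form $1,-1,\dots,-1,1$. There are therefore $\lambda(d)\ge2$ runs. Let $d^R$ be the restriction of $d$ to one run $R$. Then $\delta(d^R)=e^j+e^{j'}$ with $j,j'\in I_d$, so $m^j+m^{j'}=2d^R$.

It follows that $m^j$ and $m^{j'}$ agree with $d$ on $R$ and are opposite to each other outside $R$. One of them, say $m^j$, is thus opposite to $d$ at a position of another run. Up to signs, the matrix with rows $d$ and $m^j$ has the columns $(1,1)^\top$, $(1,-1)^\top$, and $(0,1)^\top$. It is not equimodular, contradicting Theorem 5. □

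### 3.3 The decomposition theorem

Lemma 8 requires the parts of the ring to lie in distinct components. We prove this property together with the decomposition, since each is needed in the induction for the other.

**Theorem 9.** *Let $N$ be a box-TDI cone generated by a set $\mathcal C$ of 0,1 vectors. Suppose that some vector $x$ with positive entries satisfies $x^\top c=1$ for all $c\in\mathcal C$. Then:*

*(i) every integer point of $N$ is a sum of vectors of $\mathcal C$ and of centers of facial rings of $N$;*

*(ii) the parts of every facial ring of $N$ are elementary vectors of $L_N$ lying in distinct components.*

*Proof.* Write $L=L_N$ and $\tau(v)=x^\top v$. The links of a facial ring are 0,1 vectors generating extreme rays, so they belong to $\mathcal C$. Hence $\tau$ equals $\frac12$ on its parts.

We use induction on the dimension of $N$. The statement is clear in dimension at most one, so assume that $\dim N\ge2$. Every facet $G$ satisfies the hypotheses, and hence (i) and (ii). The integer points of $G$ generate the lattice $L_G\cap\mathbb Z^V$. If $L_G$ is connected, then $G$ has no facial ring, by (ii). Thus (i) gives:

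$(*)$ For every facet $G$, the form $2\tau$ is integer on $L_G\cap\mathbb Z^V$. If $L_G$ is connected, then so is $\tau$.

We will also use the following remark. If all components of $L$ are trivial, then each is spanned by a 0,1 vector, because $L$ contains a vector that is positive on its whole support.

**Claim 1.** *The form $2\tau$ is integer on $L\cap\mathbb Z^V$.*

Otherwise, by (R2), $2\tau(g)\notin\mathbb Z$ for some elementary vector $g$. By $(*)$ and Lemma 7, every facet form is $\pm1$ at $g$.

Let $f$ be any elementary vector. As $N$ is pointed, the form of some facet $G$ is $\pm1$ at $f$. Then $f+g$ or $f-g$ belongs to $L_G$, so $2\tau(f)\notin\mathbb Z$. Hence every facet form is $\pm1$ at every elementary vector.

By parity and Observation 1, all components of $L$ are trivial. Let $t_1,\dots,t_p$ be the 0,1 vectors that span them. By Lemma 3(b), $L_G$ is connected for every facet $G$.

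Each $c\in\mathcal C$ is a sum of distinct vectors $t_i$, and lies in some facet $G$. Two of its summands, $t_i$ and $t_j$, have opposite values under the form of $G$. By $(*)$, $\tau(t_i+t_j)$ is a positive integer. Since $\tau(c)=1$ and $x$ is positive, $c=t_i+t_j$.

Thus $\mathcal C$ is the edge set of a graph on $t_1,\dots,t_p$. As $\mathcal C$ spans $L$, this graph has an odd cycle. On that cycle $\tau(t_i)=\frac12$, although $2\tau$ is noninteger on all elementary vectors. This proves Claim 1.

In particular, $\tau\ge\frac12$ on the nonzero nonnegative integer vectors of $L$. By (R2), the parts of a facial ring are therefore elementary.

**Claim 2.** *Statement (ii) holds.*

Let $R$ be the face generated by a facial ring $s_1,\dots,s_k$. Suppose that two parts $s_p$ and $s_q$ lie in the same component $K$ of $L$. Then $R\ne N$.

Consider any facet $G$ containing $R$. By induction, the parts lie in distinct components of $L_G$. By Lemma 3(a) and (b), the form of $G$ is nonzero on $K$ and zero on all other components of $L$. The common kernel of these forms is $L_R$, which is spanned by the parts. Hence every component of $L$ other than $K$ is the support of a single part.

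For each $j$, the links other than $c_j$ generate a face of $N$. So some facet $G_j$ contains them but not $c_j$. Let $\ell_j$ be its form. The vector $(\ell_j(s_i))_i$ is a positive multiple of $m^j$, and Lemma 7 gives
$$\ell_j(s_i)=m^j_i\qquad\text{for all }i.$$

Apply Lemma 3(c) to the form of a facet containing $R$, and to the unit form $\ell_1$. It shows that $K$ contains at most two parts. As $k\ge3$, the space $L$ has at least two components. Each $\ell_j$ is nonzero on all of them, so $L_{G_j}$ is connected by Lemma 3(b).

For every integer $v\in L$, the vector $v-\ell_j(v)s_j$ belongs to $L_{G_j}$. By $(*)$,
$$\ell_j(v)\equiv2\tau(v)\pmod 2.$$

Let $\alpha=\ell_{p-1}+\ell_p$ and $\beta=\ell_{p-1}-\ell_p$. At an elementary vector, $\ell_{p-1}$ and $\ell_p$ take values in $\{0,\pm1\}$ of equal parity, so $\alpha$ or $\beta$ vanishes there. On the other hand, $m^{p-1}+m^p=2e^p$ gives $\alpha(s_p)=2$ and $\beta(s_q)=\pm2$.

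By Lemma 2, $L[K]$ is spanned by elementary vectors at which $\alpha$ is nonzero. Hence $\beta$ is zero on $K$, a contradiction. This proves Claim 2.

**Claim 3.** *Statement (i) holds.*

Suppose not. Among the integer points of $N$ with no such decomposition, choose $w$ with $\tau(w)$ minimum and, subject to this, with $\|w\|_2$ maximum. This is possible because the sublevel sets of $\tau$ in $N$ are bounded. By induction, $w$ is in the relative interior of $N$. By minimality, subtracting from $w$ a vector of $\mathcal C$ or the center of a facial ring gives a point outside $N$.

By Lemma 7, no vector of $\mathcal C$ is elementary. By (R2) and Claim 1, each of them is the sum of two nonnegative elementary vectors, on which $\tau$ equals $\frac12$.

Assume first that all components of $L$ are trivial. Then $\mathcal C$ is the edge set of a graph on the 0,1 vectors that span them. The edges of a chordless odd cycle generate a face of $N$, obtained by setting all other coordinates to zero. Theorem 6 then decomposes $w$, a contradiction.

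So $L$ has a nontrivial component. We choose an elementary vector $g$ as follows.

- If $\tau(w)$ is an integer, take $g$ with $\tau(g)=-\frac12$.
- If $\tau(w)$ is half-odd, take $g$ with $\tau(g)$ integer. One of the three vectors of Observation 1 has this property. Choose its sign so that either $\tau(g)<0$, or $\tau(g)=0$ and $\|w+g\|_2>\|w\|_2$.

By Lemma 7, $w+g\in N$. By the choice of $w$, the point $w+g$ has a decomposition. Since $\tau(w+g)$ is half-odd, this decomposition uses the center $h$ of a facial ring. For every facet form $\ell$,
$$\ell(h)\le\ell(w+g)\le\ell(w)+1.$$
By Claim 2, Lemma 8 applies. So $h$ or a link of its ring can be subtracted from $w$ within $N$, a contradiction. □

## 4 Covering and packing polyhedra

Throughout this section, $A$ is a 0,1 matrix with column set $V$ and no zero row.

### 4.1 A box-TDI system

**Theorem 10.** *If the covering polyhedron of $A$ is box-TDI, then it is described by the following box-TDI system:*
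$$Ax\ge\mathbf 1,\qquad x\ge\mathbf 0,\qquad h^\top x\ge\frac k2\ \text{ for each odd ring of }A\text{ with }k\text{ parts and center }h.$$
*If the packing polyhedron of $A$ is box-TDI, then the same holds for it with $Ax\le\mathbf 1$, $x\ge\mathbf 0$, and $h^\top x\le\frac k2$.*

*Proof.* Let $P$ be the polyhedron. Each ring inequality is half the sum of the inequalities of its links, so the system describes $P$. By Theorem 4, it suffices to prove that it is TDI.

We minimize in the covering case and maximize in the packing case. The normal cone $N$ of a face $F$ is pointed and box-TDI. It is generated by the rows of $A$ that are tight on $F$, and by one signed unit vector for each variable that is zero on $F$.

We show, by induction on $\dim N$, that every integer $w\in N$ is a sum of these generators and of centers of rings whose links are rows tight on $F$. We may assume that $w$ is in the relative interior of $N$.

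Suppose that some variable is zero on $F$, and let $g$ be the corresponding generator. It is an elementary vector of $L_N$ and belongs to $N$. By Lemma 7, each facet form is $0$ or $1$ at $g$. The largest $t$ with $w-tg\in N$ is therefore an integer. As $w-tg$ lies in a proper face of $N$, induction applies.

Otherwise, a point $x$ in the relative interior of $F$ has positive entries, and $N$ is generated by rows $c$ with $x^\top c=1$. Theorem 9 gives the decomposition. □

**Corollary 11.** *The covering polyhedron of $A$ is box-TDI if and only if the system $\frac12Ax\ge\frac12\mathbf 1$, $x\ge\mathbf 0$ is box-TDI. The same holds for the packing polyhedron and $\frac12Ax\le\frac12\mathbf 1$, $x\ge\mathbf 0$.*

*Proof.* One direction is the definition. For the other, take an integer optimal dual solution given by Theorem 10, and replace each ring inequality by the halves of its links. This shows that the halved system is TDI, and Theorem 4 applies. □

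Doubling the right-hand side preserves TDIness, and a TDI system with an integer right-hand side describes an integer polyhedron [12]. Hence these polyhedra have half-integer vertices. For a box-TDI covering polyhedron and an integer $w\ge\mathbf 0$, we obtain the min-max relation
$$\min\{w^\top x\colon Ax\ge2\cdot\mathbf 1,\ x\ge\mathbf 0,\ x\text{ integer}\}=\max\{\mathbf 1^\top y\colon A^\top y\le2w,\ y\ge\mathbf 0,\ y\text{ integer}\}.$$

Several other properties of graphs carry over. For incidence matrices of graphs, statement (a) below is the known description of the closure by odd cycle inequalities; see [14]. In the packing case, (b) also follows from Theorem 4 and the theory of perfect graphs [8, 17].

**Corollary 12.** *Let $P$ be the covering or the packing polyhedron of $A$, and assume that $P$ is box-TDI.*

*(a) The Chvátal closure of $P$ is obtained by adding, for each odd ring of $A$, the inequality $h^\top x\ge\frac{k+1}2$ in the covering case, and $h^\top x\le\frac{k-1}2$ in the packing case.*

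*(b) The natural system of $P$ is box-TDI if and only if $P$ is an integer polyhedron.*

*(c) In the covering case, every integer $w\ge\mathbf 0$ has an integer dual solution of value at least two thirds of the optimum.*

*Proof.* The Chvátal closure is obtained by rounding the right-hand sides of any TDI system with an integer matrix [20, Theorem 23.1]. This gives (a).

If the links of a ring are tight on a face, then $s_1^\top x=\frac12$ on that face. So, if $P$ is integer, the proof of Theorem 10 uses no ring. With Theorem 4, this gives one direction of (b). The other is the result of [12] recalled above.

For (c), replace each ring in the dual solution by $\frac{k-1}2$ of its links with disjoint supports. As $k\ge3$, at least two thirds of its value is kept. □

Theorem 10 explains the edge cover example of the introduction. The vertex-edge incidence matrix of a connected simple graph has an odd ring only if the graph is an odd cycle. For all other connected graphs, the polyhedron studied in [5] and the system studied in [11] are therefore box-TDI simultaneously.

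### 4.2 Complexity of the dual problem

**Theorem 13.** *Suppose that $A$ is given explicitly and that its covering (respectively packing) polyhedron is box-TDI. For an integer objective $w$ with a finite optimum, a half-integer optimal dual solution can be computed in polynomial time.*

*Proof.* We compute the decomposition of $w$ from the proof of Theorem 10. All cones involved are given by explicit generators. Linear programming thus decides membership and finds the smallest face containing a point.

After at most $n$ subtractions of multiples of unit vectors, $w$ lies in a cone $N$ as in Theorem 9. Write $w$ as a nonnegative combination of at most $n$ rows in $N$, and subtract the integer parts. Now $\tau(w)<n$. It remains to find, fewer than $n$ times, a row in $N$ or a center that can be subtracted within $N$.

Rows are tested one by one. Call a nonzero integer point $u\in N$ *reduced* if no row in $N$ can be subtracted from it. Let $u$ be reduced, and let $G$ be the smallest face containing it. As in Claim 3, every row in $G$ is the sum of two nonnegative elementary vectors of $L_G$ on which $\tau$ equals $\frac12$. We find a facial ring whose center $h$ satisfies $u-h\in G$.

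If all components of $L_G$ are trivial, then Theorem 6 provides $h$. Otherwise, compute $g$ as in Claim 3, from a conformal decomposition of a row or from Observation 1. Subtract rows from $u+g$ as long as possible. The result $u'$ is nonzero because $\tau(u')$ is half-odd, so it is reduced. A recursive call gives a center $h$ with $u'-h\in N$. Since $G$ is a face, it contains the ring and the point $u+g-h$. By Theorem 9(ii) and Lemma 8 applied to $G$, and since $u$ is reduced, $u-h\in G$.

Each call makes at most one recursive call. That call either decreases $\tau$ by at least $\frac12$, or preserves $\tau$ and increases the integer $\|u\|_2^2$. All entries of $u$ lie between $0$ and $\tau(u)<n$, so there are $O(n^4)$ calls. □

For incidence matrices of graphs, the integer dual of the covering problem is the $b$-matching problem, which is solvable in polynomial time [18]. This property does not extend, unless P = NP.

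**Theorem 14.** *Computing $\max\{\mathbf 1^\top y\colon A^\top y\le w,\ y\ge\mathbf 0,\ y\text{ integer}\}$ is NP-hard, even if $w\in\{1,2\}^V$ and $A$ is a totally equimodular 0,1 matrix with at most three ones per row. In particular, it is NP-hard when the covering polyhedron of $A$ is box-TDI.*

*Proof.* We reduce from three-dimensional matching [15]. Let $W_1,W_2,W_3$ be disjoint sets of size $q$, and let $T\subseteq W_1\times W_2\times W_3$. Each element of these sets is a column of weight $1$. For each $t=(t_1,t_2,t_3)\in T$, add columns $a_t,b_t,p_t$ of weight $2$, columns $p'_t,p''_t$ of weight $1$, and the following rows:

- the *element rows* $\{a_t,t_1\}$, $\{a_t,t_2\}$, and $\{b_t,t_3\}$;
- the row $\{a_t,b_t,p_t\}$;
- the three edges of the triangle on $p_t,p'_t,p''_t$.

Without the triangles, the matrix is the edge-vertex incidence matrix of a bipartite graph with unit columns appended, so it is totally unimodular. Take any set of rows of $A$, and replace each complete triangle in it by the three corresponding unit vectors. This preserves the row space. The new matrix arises from a totally unimodular one by repeatedly appending rows or columns with at most one nonzero entry, equal to $1$. Hence it is totally unimodular. Thus $A$ is totally equimodular, and its covering polyhedron is box-TDI [6].

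In an integer solution, let $r_t\le3$ be the number of element rows of $t$ that are used. If $\{a_t,b_t,p_t\}$ is used $\mu$ times, then this row and the triangle contribute at most $\mu+\lfloor(4-\mu)/2\rfloor$. Their best contribution is therefore $3$ if $r_t=0$. It is $2$ if $r_t\ge1$, since then $\mu\le1$.

For a given choice of element rows, the best value is thus
$$3|T|+\sum_{t\colon r_t\ge1}(r_t-1)\ \le\ 3|T|+\frac23\sum_tr_t\ \le\ 3|T|+2q.$$
Equality holds throughout exactly when every $r_t$ is $0$ or $3$ and every element is used. This is possible if and only if $T$ contains a perfect three-dimensional matching. □

## Conclusion

Every box-TDI set covering or set packing polyhedron has an explicit box-TDI description, in which odd rings are the only additional constraints. The resulting half-integrality does not extend to all $0,\pm1$ systems. Indeed, a $4\times4$ Hadamard matrix $H$ with first column $\mathbf 1$ is totally equimodular, and minimizing $x_1$ subject to $Hx\ge\mathbf 0$ has the unique dual solution $\frac14\mathbf 1$; see [7].

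We leave two questions open. The first is whether Theorem 13 holds when the rows of $A$ are accessible only through a separation oracle. The second is whether the integrality of a covering polyhedron that is known to be box-TDI can be tested in polynomial time.
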